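\documentclass[twocolumn,amsmath,amssymb,pra]{revtex4}

\newcommand{\tr}[1]{\mathrm{tr}\left\{#1\right\}}
\newcommand{\la}{\left\langle}
\newcommand{\ra}{\right\rangle}
\newcommand{\Iacc}{I_\mathrm{acc}}
\newcommand{\gmin}{\gamma_\mathrm{min}}

\begin{document}

\title{Saturation of the sharpened Holevo bound and the least efficacy of an optimal measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Kafri and Deffner used a quantum fluctuation theorem to sharpen Holevo's bound to $\chi-I\geq-\ln\gamma$, where $\gamma\leq1$ is a measurement-dependent efficacy. We ask how small $\gamma$ can be when the measurement extracts the accessible information $\Iacc$. For finite ensembles in finite dimension we show that the variance of the fluctuating quantity is a squared gradient of $\chi-I$. We deduce that every ensemble whose states and probabilities locally maximize $\chi-\Iacc$ has an optimal measurement that saturates the sharpened bound. For $n$ code words, with mixed states of arbitrary dimension allowed, the supremum of the correction over ensembles and their optimal measurements is $W((n-1)/e)-O(\sqrt{(\ln n)/n})$, where $W$ is Lambert's function. The least efficacy is therefore asymptotic to $e\,(\ln n)/n$. This also fixes the additive constant in the largest amount of information that can be locked in $n$ states.
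\end{abstract}

\maketitle

The information $I$ that a measurement extracts from an ensemble of quantum states cannot exceed the Holevo quantity $\chi$ \cite{hol73}, and it can reach $\chi$ only if the states commute \cite{rus02}. Kafri and Deffner \cite{kaf12} showed that this limit has the structure of a second law. They constructed a two-time measurement whose result $\Delta a$ has mean $\chi-I$ and obeys the fluctuation theorem $\la\exp(-\Delta a)\ra=\gamma$, with an efficacy $\gamma\leq1$. Hence
\begin{equation}
\label{kd}
\chi-I\geq-\ln\gamma\geq0\,.
\end{equation}
They also derived an equality condition and suggested using it to search for a saturating observable. It is natural to ask whether their bound is ever attained with a nonzero correction, and how large that correction can be. For a careless receiver the answers are trivial: one who ignores $n$ equally likely orthogonal signals has $\gamma=1/n$ and saturates the bound. The question becomes interesting for a receiver who obtains the accessible information $\Iacc=\max I$, since any correction is then of quantum origin.

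The gap $\chi-\Iacc$ itself has a long history. Its largest value in a given dimension, for arbitrarily many signals, follows from the work of Jozsa, Robb and Wootters \cite{joz94}. The case of two signals was studied in \cite{fuc98,jai06}. Large gaps are known as locking \cite{div04,hay04,dup13,faw13,boi11}, and the need for a key of doubly logarithmic length was already seen in \cite{div04}. With about $\ln n$ random bases, the uncertainty relation of Adamczak \textit{et al.} \cite{ada16} gives $n$ states with a gap of $\ln n-\ln\ln n-O(1)$. Sharper relations for random bases have since appeared \cite{haa26}, but we will see that such bases are not extremal. To our knowledge these works neither treat the efficacy nor determine the largest gap for $n$ signals to within a vanishing error.

Our answer has two parts. We first show that the equality condition of \cite{kaf12} is the stationarity condition of $\chi-I$ as a function of the ensemble. From this we deduce that, for every number of words $n$ and every dimension $d$, the largest correction of an optimal measurement is \textit{exactly} the largest gap. We then evaluate this common value. We bound it by a reverse Holevo inequality and construct matching ensembles for large $n$ and $d$, outside a crossover at $d\approx n/\ln n$. Within the crossover we obtain the value up to a bounded error.

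\subparagraph{Efficacy of a measurement}

Alice chooses a word $j\in\{1,\dots,n\}$ with probability $\pi_j$. Bob receives a state $\rho_j$ on $\mathbb{C}^d$ and applies a positive operator valued measure (POVM) $M=\{M_k\}$ with finitely many outcomes. Words of probability zero are ignored. As in \cite{kaf12} we write $\bar\rho=\sum_j\pi_j\rho_j$, $\pi_{k|j}=\tr{\rho_jM_k}$, $\pi_k=\tr{\bar\rho M_k}$ and $I_{k,j}=\ln(\pi_{k|j}/\pi_k)$. With $S$ the entropy and $D$ the relative entropy,
\begin{equation}
\begin{split}
\chi&=S(\bar\rho)-\sum_j\pi_jS(\rho_j)=\sum_j\pi_jD(\rho_j\|\bar\rho)\,,\\
I&=\sum_{j,k}\pi_j\,\pi_{k|j}\,I_{k,j}\,.
\end{split}
\end{equation}
We call $M$ \textit{optimal} if $I=\Iacc$.

Both observables of Kafri and Deffner are block diagonal in $j$. In block $j$ the initial one is $-\ln\rho_j$. The final one is $-\ln(\bar\rho\otimes|0\rangle\langle0|)-\sum_kI_{k,j}\Pi_k$, where the projectors $\Pi_k$ realize $M$ with a probe in the state $|0\rangle$. Because of the logarithms of zero, this observable is finite only on a subspace, which supports its Boltzmann factor. Let $Q_j$ project onto those vectors in the support of $\bar\rho$ that are annihilated by every $M_k$ with $\pi_{k|j}=0$. Then the finite part is
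\begin{equation}
\label{F}
F_j=-Q_j\Big(\ln\bar\rho+\sum_kI_{k,j}M_k\Big)Q_j\,.
\end{equation}
From here on logarithms are taken on supports, and terms with $\pi_{k|j}=0$ are omitted. The projector $P_j$ onto the support of $\rho_j$ satisfies $P_j\leq Q_j$.

A single run draws $j$, selects an eigenvector of $\rho_j$ with probability equal to its eigenvalue $\lambda$, and measures $F_j$ on that vector. If the outcome is $f$, then $\Delta a=f+\ln\lambda$. Thus $\la\Delta a\ra=\chi-I$ and
\begin{equation}
\label{gamma}
\gamma=\la\exp(-\Delta a)\ra=\sum_j\pi_j\,\tr{P_j\exp(-F_j)}\,.
\end{equation}
We say that the bound is \textit{saturated} if $\chi-I=-\ln\gamma$. By strict convexity of the exponential this happens precisely when $\Delta a$ has zero variance.

\paragraph*{Equality as stationarity}

Write $\pi_j\rho_j=X_jX_j^\dagger$ with $d\times d$ matrices $X_j$, and collect these in the block row $X=(X_1,\dots,X_n)$. Ensembles are then represented by unit vectors for the inner product $\mathrm{Re}\,\tr{X^\dagger Y}$. Let $g_M(X)=\chi-I$. The advantage of these coordinates is that $g_M$ is differentiable even at singular states.

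To see this, let $s(Y)=-\tr{YY^\dagger\ln YY^\dagger}$ for a matrix $Y$ of any shape. Replacing $YY^\dagger$ by $YY^\dagger+\epsilon$ gives a smooth function with gradient $-2[\ln(YY^\dagger+\epsilon)+1]Y$. As $\epsilon\to0$, the function $t\ln(t^2+\epsilon)$ converges uniformly on bounded intervals. By the singular value decomposition the gradients converge locally uniformly. Hence $s$ has the continuous gradient $-2[\ln YY^\dagger+1]Y$. Now
\begin{equation}
\begin{split}
g_M(X)={}&s(X)-\sum_js(X_j)\\
&+\sum_{j,k}s(\mathrm{vec}\,M_k^{1/2}X_j)-\sum_ks(\mathrm{vec}\,M_k^{1/2}X)\,,
\end{split}
\end{equation}
where $\mathrm{vec}$ stacks a matrix into one column. The $j$th block of the gradient is therefore $2B_jX_j$, with
\begin{equation}
\label{B}
B_j=\ln\rho_j-\ln\bar\rho-\sum_kI_{k,j}M_k\,,
\end{equation}
and it vanishes if $X_j=0$. For a fixed number of outcomes, $g_M(X)$ and its gradient are jointly continuous in $X$ and $M$.

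Our first result links fluctuations to this gradient. \textit{Given $X$ and $M$, let $\mathcal{S}$ be the unit sphere of the linear space $\{Y:Q_jY_j=Y_j\text{ for all }j\}$, with the $Q_j$ held fixed. Then}
\begin{equation}
\label{var}
\mathrm{Var}(\Delta a)=\tfrac14\,\|\nabla_{\mathcal{S}}\,g_M(X)\|^2\,.
\end{equation}
\textit{Thus the bound is saturated if and only if $X$ is a stationary point of $g_M$ on $\mathcal{S}$.} If $\bar\rho$ is invertible and all $\pi_{k|j}$ are positive, $\mathcal{S}$ comprises all ensembles.

For the proof put $g=g_M(X)$. A run that starts from the eigenvector $v$ of $\rho_j$ gives $(\Delta a-g)^2$ the conditional mean $\|(F_j+\ln\lambda-g)v\|^2=\|(Q_jB_j-g)v\|^2$. Summing with weights $\pi_j\lambda$,
\begin{equation}
\mathrm{Var}(\Delta a)=\sum_j\|(Q_jB_j-g)X_j\|^2\,.
\end{equation}
On the linear space the gradient has blocks $2Q_jB_jX_j$. Its radial part is $2gX$, because $\sum_j\pi_j\tr{\rho_jB_j}=g$. Subtracting it proves Eq.~\eqref{var}. In particular, saturation is equivalent to
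\begin{equation}
\label{eq}
Q_jB_jP_j=g\,P_j\quad\text{for all }j
\end{equation}
with a common constant $g$, which then equals $-\ln\gamma$. When all $Q_j$ are the identity, this is the condition found in \cite{kaf12}.

Two consequences show that saturation is exceptional. First, \textit{if some $\rho_j$ has the same support as $\bar\rho$, saturation forces $\gamma=1$.} Indeed, the trace of Eq.~\eqref{eq} against $\bar\rho$ then gives $g=D(\pi_k\|\pi_{k|j})-D(\bar\rho\|\rho_j)$, which is not positive by monotonicity of the relative entropy.

Second, \textit{for a fixed POVM, the saturating ensembles with invertible $\bar\rho$ have only finitely many different efficacies, whatever the number of words.} Equation~\eqref{eq} involves only $\rho_j$, $\bar\rho$ and $M$. By Carath\'eodory's theorem we can thus keep at most $d^2$ words and reweight them without changing $\bar\rho$ or $g$. Fix the number of words and the set of pairs with $\pi_{k|j}=0$. There are finitely many choices, and each fixes the $Q_j$. The corresponding saturating $X$ form a set definable in the real field with exponentiation. Every such set is a finite union of connected $C^1$ manifolds \cite{wil96,dri98}. Each manifold consists of stationary points of $g_M$ on $\mathcal{S}$, so $g_M$ is constant on it.

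\paragraph*{Optimal measurements}

Saturation nevertheless occurs where the gap is largest. \textit{If an ensemble is a local maximum of $\chi-\Iacc$, with both the $\pi_j$ and the $\rho_j$ varied at fixed $n$ and $d$, then one of its optimal measurements saturates the bound.}

We use Danskin's argument for max-min problems \cite{dan66}. The accessible information is attained on the compact set of POVMs with $d^2$ outcomes \cite{dav78}, and is therefore continuous. Let $\mathcal{M}$ be the compact subset that is optimal at the local maximum $X$, and let $g=\chi-\Iacc$ there. For $M\in\mathcal{M}$ let $Z_M$ have the blocks $(B_j-g)X_j$. These vectors form a compact set orthogonal to $X$.

Suppose that its convex hull misses zero. Then some unit vector $Y$ orthogonal to $X$ has a positive inner product with every $Z_M$. Let $X(t)=X\cos t+Y\sin t$, and let $M_t$ be a POVM with $d^2$ outcomes that is optimal for $X(t)$. For small $t>0$,
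\begin{equation}
g_{M_t}(X(t))\leq g\leq g_{M_t}(X)\,.
\end{equation}
So $g_{M_t}(X(\tau))$ has a nonpositive $\tau$-derivative somewhere in $(0,t)$. Along a sequence $t\to0$ the $M_t$ converge to some $M\in\mathcal{M}$. By continuity of the gradient, $Y$ has a nonpositive inner product with $Z_M$, a contradiction.

Hence $\sum_ip_iZ_{M^{(i)}}=0$ for a finite probability distribution $\{p_i\}$ on $\mathcal{M}$. Let Bob choose $M^{(i)}$ with probability $p_i$ and record his choice. The POVM $\{p_iM^{(i)}_k\}$ has the same numbers $I_{k,j}$ as its constituents, so its $I$ and its $B_j$ are the averages of theirs. It is therefore optimal and satisfies $B_jX_j=gX_j$, which implies Eq.~\eqref{eq}. This completes the proof.

Let $G(n,d)$ be the maximum of $\chi-\Iacc$ over ensembles of at most $n$ words in dimension $d$. Let $\gmin(n,d)$ be the least efficacy of such an ensemble under any of its optimal measurements. Applying the last result to a global maximum, and Eq.~\eqref{kd} to all other ensembles, we find \textit{for all $n$ and $d$}
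\begin{equation}
\label{exact}
\gmin(n,d)=\exp[-G(n,d)]\,.
\end{equation}

Two qubit examples illustrate saturation. Fuchs \cite{fuc98} observed that, among equally likely pairs of pure states, the gap is largest for the Bloch vectors $(\pm1,0,1)/\sqrt2$. An optimal measurement is $\sigma_x$. Here $F_\pm=\ln4-\ln(1+\sqrt2)\,(\sigma_z\pm\sigma_x)$ has the signal as an eigenvector, and the bound is saturated with $\gamma=(1+\sqrt2)^{\sqrt2}/4\approx0.87$. For the four equally likely eigenstates of $\sigma_x$ and $\sigma_z$ the gap is $\frac12\ln2$ \cite{div04}. Measuring $\sigma_z$ is optimal but gives $\gamma=3/4$. Tossing a coin between $\sigma_x$ and $\sigma_z$ yields the same information and the saturating value $\gamma=1/\sqrt2$.

\subparagraph{A reverse Holevo bound}

It remains to find $G(n,d)$. Let $W$ denote the inverse of $t\mapsto te^t$ on $[0,\infty)$. \textit{Every ensemble of $n\geq2$ words, in any dimension, satisfies}
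\begin{equation}
\label{rev}
\chi-\Iacc\leq\sum_j\pi_j\,W\!\left(\frac{1-\pi_j}{e\,\pi_j}\right)\leq W_n\,,
\end{equation}
\textit{where $W_n=W((n-1)/e)$.}

Let Bob use the pretty good measurement $M_j=\pi_j\,\bar\rho^{-1/2}\rho_j\,\bar\rho^{-1/2}$ on the support of $\bar\rho$ \cite{hau94}. Its outcome $j$ has overall probability $\pi_j$, and probability $c_j=\tr{\rho_jM_j}$ when $j$ was sent. The relative entropy is at most the sandwiched R\'enyi divergence of order two \cite{mul13}, that is, $D(\rho\|\sigma)\leq\ln\tr{\rho\sigma^{-1/2}\rho\sigma^{-1/2}}$. Thus $D(\rho_j\|\bar\rho)\leq\ln(c_j/\pi_j)$. On the other hand, merging all outcomes other than $j$ gives
\begin{equation}
\sum_k\pi_{k|j}I_{k,j}\geq c_j\ln\frac{c_j}{\pi_j}+(1-c_j)\ln\frac{1-c_j}{1-\pi_j}\,.
\end{equation}
With $t=(1-c_j)/c_j$ and $b=(1-\pi_j)/\pi_j$ we obtain
\begin{equation}
\label{tb}
D(\rho_j\|\bar\rho)-\sum_k\pi_{k|j}I_{k,j}\leq\frac{t}{1+t}\ln\frac bt\,,
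\end{equation}
where the right side is zero if $t=0$. Let $\omega=W(b/e)$. Then $\ln(b/t)=\omega+1+\ln(\omega/t)\leq\omega+\omega/t$. The right side of Eq.~\eqref{tb} is therefore at most $\omega$, with equality at $t=\omega$. Averaging over $j$ proves the first inequality in \eqref{rev}, and concavity of $W$ proves the second.

We also need the known bound in terms of the dimension \cite{joz94},
\begin{equation}
\label{jrw}
\chi-\Iacc\leq h_d\equiv\frac12+\frac13+\dots+\frac1d\,.
\end{equation}
To recall why it holds, let $H(\rho)$ be the outcome entropy in an orthonormal basis. Then $H(\bar\rho)\geq S(\bar\rho)$, while $H(\rho_j)-S(\rho_j)$ is at most the mean of $H$ over the eigenvectors of $\rho_j$, weighted by the eigenvalues. For a pure state, the average of $H$ over Haar random bases is $h_d$, and Eq.~\eqref{jrw} follows. For large arguments,
\begin{equation}
\label{asy}
\begin{split}
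W_n&=\ln n-\ln\ln n-1+o(1)\,,\\
h_d&=\ln d-\kappa+O(1/d)\,,
\end{split}
\end{equation}
where $\kappa\approx0.42$ is one minus Euler's constant.

\subparagraph{Least efficacy}

These two bounds determine the answer. \textit{For all $n,d\geq2$,}
\begin{equation}
\label{main}
-\ln\gmin(n,d)=\min\{W_n,h_d\}-R(n,d)\,,
\end{equation}
\textit{where $R\geq0$ is bounded by a universal constant. The remainder tends to zero if $n,d\to\infty$ and $d\,(\ln n)/n$ tends to either $0$ or $\infty$. Moreover,}
\begin{equation}
\label{fine}
\sup_d\,[-\ln\gmin(n,d)]=W_n-O\Big(\sqrt{(\ln n)/n}\Big)\,.
\end{equation}
Thus $\gmin\sim e^{\kappa}/d$ below the crossover and $\gmin\sim e\,(\ln n)/n$ above it.

Random bases do not reach this value. For $L$ Haar random bases, with $n=Ld$ equally likely words, measuring in one of them leaves a mean gap $(1-1/L)h_d$. Even for the best $L$ this is $W_n-\kappa+o(1)$. Above the crossover we therefore use mixed signals.

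By Eqs.~\eqref{exact}, \eqref{rev} and \eqref{jrw} we only have to bound $G$ from below. We build ensembles from subspaces whose vectors are spread over many blocks, an idea used for locking in \cite{faw13,ada17}. Split $\mathbb{R}^{nr}$ or $\mathbb{C}^{nr}$ into $n$ blocks of size $r$, with block projectors $E_j$. For a unit vector $x$ put $u_j=\sqrt n\,|E_jx|$, and let a bar denote the uniform average over $j$, so that $\overline{u^2}=1$. With $\psi(u)=u^2\ln u^2-u^2+1$ define
\begin{equation}
\mathcal{D}(x)=\overline{\psi(u)}\,,\qquad\varepsilon(x)^2=\overline{(u^2-1)^2}\,.
\end{equation}
The distribution $\{|E_jx|^2\}$ has entropy $\ln n-\mathcal{D}(x)$, and $\mathcal{D}\leq\varepsilon^2$.

Let $V$ be an isometry onto a subspace $\mathcal{V}$ of dimension $d$, and set $\pi_j\rho_j=V^\dagger E_jV/d$. Then $S(\bar\rho)=\ln d$ and $S(\rho_j)\leq\ln r$. By the spectral decomposition of $M_k$, every posterior $\{\pi_{j|k}\}$ is a mixture of distributions $\{|E_jx|^2\}$ with $x\in\mathcal{V}$. If $V$ is real, real $x$ suffice, since $M_k$ can be replaced by its real part. Concavity of the entropy gives $I\leq\max\mathcal{D}$, and so
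\begin{equation}
\label{sub}
G(n,d)\geq\ln\frac dr-\max_{x\in\mathcal{V},\,|x|=1}\mathcal{D}(x)\,.
\end{equation}

We control the maximum by comparing $x$ with a nearby typical unit vector $z$. We have $|\psi'(u)|=|2u\ln u^2|\leq2|u^2-1|$, and $\psi''\leq2\ln n+4$ on $(0,\sqrt n]$. Also $\overline{(u(x)-u(z))^2}\leq|x-z|^2$. Taylor's formula and the Cauchy-Schwarz inequality give
\begin{equation}
\label{taylor}
\mathcal{D}(x)\leq\mathcal{D}(z)+2\varepsilon(z)|x-z|+(\ln n+2)|x-z|^2\,.
\end{equation}

\paragraph*{Small dimension}

Take $r=1$ and complex scalars. For uniformly random $z$, the $u_j^2$ are distributed as independent exponential variables divided by their empirical mean. By the law of large numbers, $\mathcal{D}(z)\to\int_0^\infty te^{-t}\ln t\,\mathrm{d}t=\kappa$ and $\varepsilon(z)\to1$ in probability. For large $n$ and some $\delta_n\to0$, the set $A=\{z:\mathcal{D}\leq\kappa+\delta_n,\ \varepsilon\leq2\}$ thus has measure above $1/2$.

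We use Dvoretzky's theorem in the form of Theorem~4 of \cite{aub11}. It states that a phase invariant, 1-Lipschitz function on the unit sphere of $\mathbb{C}^n$ stays within $C\sqrt{d/n}$ of its median on the unit sphere of some $d$-dimensional subspace, with $C$ universal. The distance to $A$ is such a function, with median zero. For $d\leq n/\ln n$, Eqs.~\eqref{sub} and \eqref{taylor} give
\begin{equation}
G(n,d)\geq\ln d-\kappa-o(1)-O(d\,(\ln n)/n)\,,
\end{equation}
uniformly in $d$ as $n\to\infty$. This proves $R\to0$ below the crossover. It also shows that $R$ is bounded everywhere, since $G$ is nondecreasing in $d$ and $W_n=\ln\lfloor n/\ln n\rfloor+O(1)$.

\paragraph*{Large dimension}

Here the constant $C$ matters, and we obtain its sharp value over the reals. Gordon's inequality \cite{gor88} concerns a nonempty closed subset $T$ of the unit sphere of $\mathbb{R}^N$, an $m\times N$ standard Gaussian matrix $\Gamma$, and a standard Gaussian vector $\xi\in\mathbb{R}^N$. It implies
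\begin{equation}
\label{gordon}
\mathbf{E}\min_{x\in T}|\Gamma x|\geq\sqrt{m-1}-\mathbf{E}\max_{x\in T}\xi\cdot x\,.
\end{equation}
Let $A$ be a closed subset of the sphere of measure at least $1-\delta$, and let $0<c<1$. Take for $T$ the unit vectors with $x\cdot z\leq\sqrt{1-c}$ for all $z\in A$. Distinguishing whether $\xi/|\xi|$ lies in $A$, we bound the last expectation by
\begin{equation}
\sqrt N\,[(1-\delta)\sqrt{1-c}+\delta]\leq\sqrt{N-c(1-\delta)N}\,.
\end{equation}
Let $d\leq c(1-\delta)N-2$ and $m=N-d$. Then $\mathcal{V}=\ker\Gamma$ is a Haar random subspace of dimension $d$, and the right side of Eq.~\eqref{gordon} is at least
\begin{equation}
\zeta=\sqrt{N-d-1}-\sqrt{N-c(1-\delta)N}>0\,.
\end{equation}
The minimum in Eq.~\eqref{gordon} is 1-Lipschitz in $\Gamma$. By Gaussian concentration, $\mathcal{V}$ misses $T$ with probability at least $1-e^{-\zeta^2/2}$, and this is trivial if $T$ is empty. In that event every unit $x\in\mathcal{V}$ has a $z\in A$ with
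\begin{equation}
\label{near}
x\cdot z>\sqrt{1-c}\,,\quad|x-z|^2<2-2\sqrt{1-c}<c+c^2\,.
\end{equation}

We apply this with $N=nr$. For uniformly random $z$, $|E_jz|^2$ is beta distributed with parameters $r/2$ and $(N-r)/2$. Hence $\mathbf{E}\,\varepsilon(z)^2=2(n-1)/(N+2)\leq2/r$. By Markov's inequality we may take
\begin{equation}
A=\{z:\varepsilon(z)\leq r^{-1/4}\}\,,\qquad\delta=2r^{-1/2}\,.
\end{equation}
If $d\,(\ln n)/n\to\infty$, choose $c=1/\ln n$ and $r=\lfloor d/(cn)\rfloor$, so that $r\to\infty$. We obtain a subspace of dimension $(1-o(1))\,cnr$, not exceeding $d$, on which Eq.~\eqref{taylor} gives
\begin{equation}
\mathcal{D}(x)\leq r^{-1/2}+4r^{-1/4}+(\ln n+2)(c+c^2)=1+o(1)\,.
\end{equation}
By Eq.~\eqref{sub}, $G(n,d)\geq\ln(n/\ln n)-1-o(1)$. Together with Eq.~\eqref{asy} this completes the proof of the statements about Eq.~\eqref{main}.

For Eq.~\eqref{fine} we fix a large $n$, choose $c=1/(1+W_n)$, and let $r\to\infty$. In this limit the entropy estimate could also be taken from the minimum output entropy of random channels found in \cite{bel16}, but there is a short direct argument. Since $|u-1|\leq|u^2-1|$, Eq.~\eqref{near} gives
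\begin{equation}
\sqrt{1-c}<\overline{u(x)u(z)}\leq\overline{u(x)}+r^{-1/4}\,.
\end{equation}
By compactness, $\sup_dG(n,d)\geq\ln(cn)-\max\overline{\phi(u)}$, where $\phi(u)=u^2\ln u^2$. The maximum runs over $u_j\geq0$ with $\overline{u^2}=1$ and mean $\mu\geq\sqrt{1-c}$.

Such $u$ have variance $\nu=1-\mu^2\leq c$, so that $u_j\leq U\equiv1+\sqrt{cn}$. As $\phi''$ is increasing, so is the quotient $[\phi(u)-\phi(\mu)-\phi'(\mu)(u-\mu)]/(u-\mu)^2$. Using $|\phi(\mu)|\leq1$ and $|\phi'(\mu)|\leq2$, its value at $U$ is at most
\begin{equation}
K=\frac{U^2\ln U^2+2U+1}{(U-1)^2}=\ln(cn)+O\!\left(\frac{\ln n}{\sqrt{cn}}\right).
\end{equation}
Averaging over $j$ gives $\overline{\phi(u)}\leq(1-\nu)\ln(1-\nu)+K\nu$. This increases with $\nu$ because $K\geq1$. Setting $\nu=c$,
\begin{equation}
\sup_dG(n,d)\geq(1-c)\ln\frac{cn}{1-c}-O\Big(\sqrt{(\ln n)/n}\Big)\,.
\end{equation}
With $n-1$ in place of $n$, the first term is the right side of Eq.~\eqref{tb} at $b=n-1$ and $t=W_n$, which equals $W_n$. This proves Eq.~\eqref{fine}.

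\paragraph*{Prescribed probabilities}

The first inequality in \eqref{rev} is asymptotically sharp for every source whose words are all rare. \textit{Fix $\{\pi_j\}$, and let $\ell_j=\ln(1/\pi_j)$ and $\ell=\min_j\ell_j$. As $\ell\to\infty$, the supremum over signal states of all finite dimensions obeys}
\begin{equation}
\label{prior}
\sup\,(\chi-\Iacc)=\sum_j\pi_j\,(\ell_j-\ln\ell_j-1)+O(\ell^{-1/2})\,,
\end{equation}
\textit{with a universal implied constant.}

The upper bound follows from Eq.~\eqref{rev} and the expansion $W(t)=\ln t-\ln\ln t+O(\ln\ln t/\ln t)$. For the lower bound put $c=1/\sum_j\pi_j\ell_j\leq1/\ell$ and $q_j=c\,\pi_j\ell_j$, so that $\sum_jq_j=1$. Split $\mathbb{R}^N$ into blocks of sizes $r_j$ with $r_j/N\to q_j$, and let $V$ be a Haar random isometry with $d=\lfloor cN\rfloor$ columns. Each column is uniform on the sphere, so $t_j=\tr{V^\dagger E_jV}/d$ tends to $q_j$ in probability as $N\to\infty$. The signals are $\rho_j=V^\dagger E_jV/(d\,t_j)$.

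For any fixed $\epsilon>0$, the set $A$ of unit $z$ with $\sum_j(|E_jz|-\sqrt{q_j})^2\leq\epsilon$ has measure tending to one. Apply Eq.~\eqref{near} with a parameter slightly larger than $c$, so that $\zeta\to\infty$. For small $\epsilon$ we find, with probability tending to one, that $\sum_j(|E_jx|-\sqrt{q_j})^2$ stays below $c+c^2$ by a fixed margin for all unit $x=Vv$. Define $y_j\geq0$ by
\begin{equation}
y_j^2=d\,\langle v|\pi_j\rho_j|v\rangle=\pi_j|E_jx|^2/t_j\,.
\end{equation}
Since $t_j\to q_j$, for large $N$ there is a $V$ such that all real unit $v$ satisfy
\begin{equation}
\label{ell}
\sum_j\ell_j\,(y_j-\sqrt{\pi_j})^2\leq1+c\,.
\end{equation}

For large $\ell$ this implies $y_j\leq1$ and $\sigma\equiv\sum_jy_j^2=1+O(\ell^{-1/2})$. All eigenvalues of $d\bar\rho$ are thus $1+O(\ell^{-1/2})$. Moreover $S(\rho_j)\leq\ln r_j$ and $d/r_j\to1/(\pi_j\ell_j)$, so for large $N$
\begin{equation}
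\chi\geq\sum_j\pi_j\,(\ell_j-\ln\ell_j)-O(\ell^{-1/2})\,.
\end{equation}
Every posterior is a mixture of distributions $\{y_j^2/\sigma\}$. We use $\sigma\ln\sigma-\sigma+1\geq0$, and then Taylor's formula at $u=1$ with $\psi''\leq2\ell_j+4$ on $(0,\pi_j^{-1/2}]$. This gives
\begin{equation}
\begin{split}
\sigma\,D(y_j^2/\sigma\,\|\,\pi_j)&\leq\sum_j\pi_j\,\psi(y_j/\sqrt{\pi_j})\\
&\leq\sum_j(\ell_j+2)(y_j-\sqrt{\pi_j})^2\,.
\end{split}
\end{equation}
By Eq.~\eqref{ell} the last sum is at most $1+O(1/\ell)$. Since $I$ is the mean relative entropy of the posterior to the prior, convexity gives $\Iacc\leq1+O(\ell^{-1/2})$. This proves Eq.~\eqref{prior}.

\subparagraph{Concluding remarks}

The fluctuations behind the sharpened Holevo bound measure how fast $\chi-I$ responds to a change of the ensemble. They can be made to vanish at every local maximum of the gap, and so the correction $-\ln\gamma$ accounts for the whole gap in the worst case. For optimal measurements on $n$ words the least efficacy is asymptotic to $e\,(\ln n)/n$, compared with $1/n$ for arbitrary measurements.

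In the language of locking, $S(\{\pi_j\})-\chi$ is the rate of key that Bob needs to recover the message from many signals, and $\Iacc$ is what he can learn without it \cite{boi11}. For a uniform message of $m$ bits, Eq.~\eqref{prior} says that the infimum of their sum is $\log_2m+\log_2(e\ln2)+o(1)$ bits.

We have not determined the limit of the remainder in Eq.~\eqref{main} when $d$ is a fixed multiple of $n/\ln n$. Nor do we know whether pure signals can approach $W_n$.

\end{document}
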